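# On the Pointwise Consistency of Wavelet Block Thresholding: Almost Everywhere Divergence and the Role of the $l_p$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether block thresholding converges almost everywhere when no smoothness is assumed. We work in a Gaussian sequence model with degree of ill-posedness $\delta\ge0$, compactly supported Hölder wavelets, dyadic blocks of polylogarithmic length and a large threshold constant. The rule based on the $l_p$ norm of the blocks converges almost everywhere for every $f\in\mathbb L^r$ if and only if $r\ge p\ge2$ and $(p,\delta)\ne(2,0)$. In the classical case $(p,\delta)=(2,0)$ it diverges almost everywhere for some continuous function, although hard and global thresholding converge. In that case the estimator is $o(\sqrt{\ln\ln\ln n})$ almost everywhere for every $f\in\mathbb L^2$, and this bound is sharp.

**Key Words:** Wavelet block thresholding, almost everywhere convergence, maximal inequality, Weyl multiplier.

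**AMS subject classification:** Primary: 62G20; Secondary: 42C40.

## 1 Motivation

Suppose that a function $f$ on $[0,1]$ is observed $n$ times in independent Gaussian white noises. Each wavelet coefficient is then known up to a normal error of variance $1/n$. Hard thresholding (Donoho and Johnstone (1994)) keeps or kills these coefficients one at a time. Block thresholding (Hall et al. (1998), Cai (1999)) treats groups of neighbours according to their $l_2$ norm, which removes a logarithmic factor from the rate of convergence.

For the $\mathbb L^p$ risk, Chesneau (2006) uses the $l_p$ norm on blocks of length $(\ln n)^{p/2}$. He shows for $p\ge2$ that this BlockShrink procedure attains a polynomial rate whenever hard thresholding does. Autin et al. (2014) compare a family of block rules from the same maxiset point of view.

These results, like the pointwise rates of Cai (1999), concern functions with some smoothness. We consider a more basic question: *does BlockShrink converge to $f$ at almost every point when $f$ is only continuous, or only in $\mathbb L^r$?* For term-by-term thresholding the answer is positive, by Tao (1996) and Tao and Vidakovic (2000). We know of no corresponding result for blocks.

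In the setting of Section 2, the answer depends on the block norm. For direct observations it is as follows.

- For $p>2$, BlockShrink converges for every $f\in\mathbb L^p$. This fails in $\bigcap_{r<p}\mathbb L^r$.
- For $p\le2$, there is a continuous $f$ for which the estimator is not even bounded in probability, at almost every point.
- For $p=2$ and $f\in\mathbb L^2$, the sharp bound on the growth is $o(\sqrt{\ln\ln\ln n})$. The sharp Weyl multiplier is $\ln\ln j$, where $j$ is the resolution level.

The comparison between block and hard thresholding is therefore reversed for this criterion. The reason is that a block of length $L$ is wider than the wavelets of about $\log_2L$ coarser levels. For $p\le2$, the function can force these levels to enter the estimator in an arbitrary order.

The closest earlier work is on rearranged series. The order that we force is the classical divergent rearrangement of the Haar system (Olevskii (1963), Nikishin and Ul'yanov (1967)). Körner (1996) showed that thresholding can force a divergent order in trigonometric series. Kamont and Karagulyan (2021) proved a sharp maximal inequality for arbitrary subsums of wavelet series, which we use; see also Karagulyan and Melkumyan (2026). In these last two papers the subsums are chosen freely, whereas here they are dictated by $f$ and by the noise. Our positive results start from Tao's idea of looking at the finest retained level.

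Section 2 describes the basis, the model and the procedure. Section 3 states the main results. Section 4 treats three related procedures, and Section 5 contains the proofs.

## 2 Methodology

The letters $c$ and $C$ denote positive constants depending only on the basis and the parameters of the procedure. We write $|E|$ for Lebesgue measure and $\gamma_p=\mathbb E|z|^p$ for $z\sim\mathcal N(0,1)$.

### 2.1 Wavelet bases and some of their properties

We use a basis of Cohen et al. (1993) on $[0,1]$, built from a compactly supported wavelet $\psi$ that is Hölder continuous of some order $\alpha>0$. The scaling functions of the coarsest level $\tau$ are denoted by $\psi_{\tau-1,k}$.

For $j\ge\tau$ and $0\le k<2^j$, the function $\psi_{j,k}$ has mean zero, is bounded by $C2^{j/2}$, and is supported within $C2^{-j}$ of $k2^{-j}$. Except for boundedly many $k$ at each end, it equals $2^{j/2}\psi(2^j\cdot-k)$.

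Let $\beta_{j,k}=\int f\psi_{j,k}$, and let $P_jf$ be the sum of the wavelet series over the levels below $j$. For $f\in\mathbb L^1$, we have $P_jf\to f$ at every Lebesgue point. Interpolation between $p=2$ and $p=\infty$ gives

$$\sum_{j,k}2^{j(p/2-1)}|\beta_{j,k}|^p\le C\|f\|_p^p,\qquad p\ge2. \tag{2.1}$$

**Lemma 2.1** (Kamont and Karagulyan (2021), Corollary 1.3). *For $F\in\mathbb L^2$ and arbitrary sets $\Lambda_1,\dots,\Lambda_M$ of wavelet indices,*

$$\Big\|\max_{m\le M}\Big|\sum_{(j,k)\in\Lambda_m}\langle F,\psi_{j,k}\rangle\psi_{j,k}\Big|\Big\|_2^2\le C\ln(M+1)\|F\|_2^2 .$$

### 2.2 Model and block thresholding procedure

Let $\delta\ge0$ and $\sigma_j=2^{\delta j}$. At time $n$ we observe

$$\hat\beta_{j,k}=\beta_{j,k}+\sigma_jn^{-1}W_{j,k}(n),$$

where the $W_{j,k}$ are independent standard Brownian motions. These are averages of $n$ independent replicates. The case $\delta=0$ is the white noise model, and $\delta>0$ is the sequence form of a mildly ill-posed problem.

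**Definition 2.1** (BlockShrink). Let $1<p<\infty$ and $q\ge p/2$. Let $j_1,j_2$ be nondecreasing integer sequences with

$$L_n=2^{j_1(n)}\asymp(\ln n)^q,\qquad 2^{j_2(n)}\asymp n^{1/(1+2\delta)}.$$

Divide each level $j\in[j_1,j_2)$ into consecutive blocks $Q$ of length $L_n$. Write $j_Q$ for the level of $Q$, and $\beta_Q$, $\hat\beta_Q$ for its coefficient vectors. With $t_n=\kappa L_n^{1/p}n^{-1/2}$, set

$$\hat f_n=\sum_{j<j_1}\sum_k\hat\beta_{j,k}\psi_{j,k}+\sum_Q1_{\{\|\hat\beta_Q\|_p\ge t_n\sigma_{j_Q}\}}\sum_{(j,k)\in Q}\hat\beta_{j,k}\psi_{j,k}.$$

The choice $q=p/2$ is that of Chesneau (2006). The choice $p=2$, $q=1$ is the classical one.

**Definition 2.2** (Convergence and divergence). A procedure *converges for $f$* if, with probability one, $\hat f_n(x)\to f(x)$ for almost every $x$. It *diverges for $f$* if, for almost every $x$, there is a nonrandom sequence $n_\nu\to\infty$ along which $|\hat f_{n_\nu}(x)|\to\infty$ in probability.

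By Fubini's theorem, divergence implies that almost surely $\limsup_n|\hat f_n|=\infty$ almost everywhere. Divergence does not depend on how the observations at different times are coupled.

## 3 Pointwise results

Below, $\kappa_0>\gamma_p^{1/p}$ is a sufficiently large constant, independent of $f$.

### 3.1 Convergence and divergence

**Theorem 3.1.** *Let $p\ge2$, $(p,\delta)\ne(2,0)$ and $\kappa\ge\kappa_0$. Then BlockShrink converges for every $f\in\mathbb L^p$.*

**Theorem 3.2.** *Let $\kappa^p>\gamma_p$.*

1. *If $p<2$, or if $(p,\delta)=(2,0)$, BlockShrink diverges for some continuous function.*
2. *For every $p>1$ and $\delta\ge0$, it diverges for some $f\in\bigcap_{r<p}\mathbb L^r$.*

Hence, for $\kappa\ge\kappa_0$ and $1\le r\le\infty$, BlockShrink converges on the whole of $\mathbb L^r$ if and only if

$$r\ge p\ge2\quad\text{and}\quad(p,\delta)\neq(2,0).$$

### 3.2 The classical case

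**Theorem 3.3.** *Let $p=2$ and $\delta=0$. Assume $\kappa\ge\kappa_0$ in parts 1 and 2, and $\kappa>1$ in parts 3 and 4.*

1. *For every $f\in\mathbb L^2$, almost surely $\hat f_n(x)=o(\sqrt{\ln\ln\ln n})$ for almost every $x$.*
2. *If $f\in\mathbb L^2$ and $\sum_{j\ge3}\ln\ln j\sum_k\beta_{j,k}^2<\infty$, BlockShrink converges for $f$.*
3. *For every positive sequence $\epsilon_n\to0$, there is a continuous $f$ such that, almost surely, for almost every $x$,*
$$\limsup_n\frac{|\hat f_n(x)|}{\epsilon_n\sqrt{\ln\ln\ln n}}=\infty.$$
4. *For every positive sequence $\epsilon_j\to0$, there is a continuous $f$ with $\sum_{j\ge3}\epsilon_j\ln\ln j\sum_k\beta_{j,k}^2<\infty$ for which BlockShrink diverges.*

**Remark 3.1.** Every function with positive smoothness in $\mathbb L^2$ satisfies the condition in part 2. This explains why maxisets at polynomial rates do not detect the divergence.

## 4 Applications

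### 4.1 Hard and global thresholding

Hard thresholding keeps $\hat\beta_{j,k}$, for $\tau\le j<j_2$, when $|\hat\beta_{j,k}|\ge\kappa\sigma_j\sqrt{\ln n/n}$. Global thresholding (Kerkyacharian et al. (1996)) keeps the whole level $j\in[j_1,j_2)$ when $2^{-j/p}\|\hat\beta_{j,\cdot}\|_p\ge\kappa\sigma_jn^{-1/2}$. Both keep all coarser coefficients.

**Proposition 4.1.** *Let $\delta\ge0$ and $\kappa\ge\kappa_0$. Hard thresholding converges for every $f\in\mathbb L^1$. For $p\ge2$, global thresholding converges for every $f\in\mathbb L^p$.*

The first assertion is Tao's theorem with noise added. For $(p,\delta)=(2,0)$, the shortest and the longest blocks thus both give convergence on $\mathbb L^2$, while blocks of logarithmic length do not.

### 4.2 Block James–Stein shrinkage

Replacing the indicator by a continuous weight, as in Cai (1999), does not restore convergence.

**Proposition 4.2.** *Let $p=2$, $\delta=0$ and $\kappa>1$. Replace the indicator in Definition 2.1 by $(1-t_n^2/\|\hat\beta_Q\|_2^2)_+$. The resulting procedure diverges for some continuous function.*

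**Remark 4.1.** The proofs use compact supports and independent Gaussian errors. We make no claim about the sampled regression or the Meyer wavelet deconvolution considered by Chesneau (2006).

## 5 Appendix: proofs of Theorems and Propositions

Throughout, $\rho=\frac12+\delta$ and $a_Q=\|\beta_Q\|_p/\sigma_{j_Q}$. Note that $2^{\rho j_2(n)}\asymp\sqrt n$.

### 5.1 Upper bounds

**Preliminary remarks.** Let $p\ge2$, and regard the $L_n$ coefficients below level $j_1$ as one more block, always kept. Let $\Omega_n$ be the event that, in every block, the vector of errors $(\hat\beta_{j,k}-\beta_{j,k})/\sigma_j$ has $l_p$ norm at most $t_n/2$.

The $l_p$ norm is 1-Lipschitz and $L_n^{2/p}\ge c\ln n$. Gaussian concentration therefore gives $\mathbb P(\Omega_n^c)\le Cn^{-2}$ for $\kappa\ge\kappa_0$. Almost surely, $\Omega_n$ holds for all large $n$.

On $\Omega_n$, the blocks at levels in $[j_1,j_2)$ satisfy

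$$Q\text{ kept}\Rightarrow a_Q\ge t_n/2,\qquad Q\text{ killed}\Rightarrow a_Q\le3t_n/2. \tag{5.1}$$

Consequently the part $\hat f_{n,<j}$ of $\hat f_n$ below level $j$ satisfies

$$\|\hat f_{n,<j}-P_jf\|_\infty\le Ct_n2^{\rho j},\qquad j\le j_2. \tag{5.2}$$

For $j=j_0(n):=\lfloor j_2(n)/4\rfloor$, this bound tends to zero.

For $L$ a large power of two, put

$$\mathcal N_L=\{n:L_n=L\},\qquad \mathcal J_L=\bigcup_{n\in\mathcal N_L}[j_0(n),j_2(n)).$$

Let $\mathcal Q_L$ be the set of blocks of length $L$ with $j_Q\in\mathcal J_L$ and $a_Q>0$. The levels in $\mathcal J_L$ are of order $L^{1/q}$, so each level belongs to boundedly many $\mathcal J_L$. By (2.1), the numbers $\pi_Q=2^{j_Q(p\rho-1)}a_Q^p$ satisfy

$$\sum_L\sum_{Q\in\mathcal Q_L}\pi_Q\le C\|f\|_p^p. \tag{5.3}$$

Let $\tilde Q$ be the smallest interval containing the supports of the wavelets of $Q$. Then $|\tilde Q|\le CL2^{-j_Q}$.

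If $Q$ is kept at a time $n\in\mathcal N_L$ and $\Omega_n$ holds, then $n\ge n_Q:=\kappa^2L^{2/p}/(4a_Q^2)$. Define

$$N_Q(x)=1_{\tilde Q}(x)\sum_{j\le j_Q}\sum_k\sigma_j|\psi_{j,k}(x)|\sup_{t\ge n_Q}\frac{|W_{j,k}(t)|}{t}.$$

By time inversion and Doob's inequality, each supremum has $\mathbb L^p(\mathbb P)$ norm at most $Cn_Q^{-1/2}\le Ca_QL^{-1/p}$. Summing over $j$ and integrating over $\tilde Q$ gives

$$\mathbb E\|N_Q\|_p^p\le C\pi_Q. \tag{5.4}$$

Finally, let $Q(n,x)$ be a kept block of highest level among those with $j_Q\ge j_0(n)$ and $x\in\tilde Q$. Higher levels contribute nothing to $\hat f_n(x)$. If there is no such block, (5.2) gives $\hat f_n(x)=P_{j_0}f(x)+o(1)$, and nothing more is needed.

**Proof of Theorem 3.1.** For $Q\in\mathcal Q_L$, let $B_Q$ be the sum of $|\beta_{j,k}\psi_{j,k}|$ over all blocks $Q'$ of length $L$ such that

$$j_{Q'}\le j_Q,\qquad\tilde Q'\cap\tilde Q\ne\emptyset,\qquad a_{Q'}\le3a_Q.$$

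There are boundedly many such blocks at each level. Since $\rho>1/p$,

$$\|B_Q\|_p\le Ca_Q\sum_{j\le j_Q}2^{j(\rho-1/p)}\le C\pi_Q^{1/p}.$$

By (5.3) and (5.4), almost surely $\sum_L\sum_Q(N_Q^p+B_Q^p)$ is finite almost everywhere. Hence $\max_{Q\in\mathcal Q_L}(N_Q+B_Q)\to0$ almost everywhere as $L\to\infty$.

On $\Omega_n$, take $Q=Q(n,x)$. At the levels in $[j_0,j_Q]$, the error at $x$ due to kept blocks is at most $N_Q(x)$. By (5.1), the error due to killed blocks is at most $B_Q(x)$. Thus

$$|\hat f_n(x)-P_{j_Q+1}f(x)|\le N_Q(x)+B_Q(x)+Ct_n2^{\rho j_0}.$$

Since $j_Q\ge j_0(n)\to\infty$, the theorem follows. $\square$

When $(p,\delta)=(2,0)$, the series bounding $B_Q$ is no longer geometric. Write $L=2^\ell$ and group the levels into slabs $S_i=[i\ell,(i+1)\ell)$, $i\ge1$. Put $\Omega^L=\bigcap_{n\in\mathcal N_L}\Omega_n$ and

$$M_{L,i}(x)=\max_{n\in\mathcal N_L}\Big|\sum_{j\in S_i}\ \sum_{k:\,(j,k)\text{ kept at time }n}\beta_{j,k}\psi_{j,k}(x)\Big|.$$

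**Lemma 5.1.** *If $(p,\delta)=(2,0)$ and $L$ is large, then*
$$\mathbb E\big(1_{\Omega^L}\|M_{L,i}\|_2^2\big)\le C\ln\ell\sum_{j\in S_i}\sum_k\beta_{j,k}^2 .$$

*Proof.* Let $R$ be a dyadic interval of length $2^{-i\ell}$. Let $F_R$ be the sum of the terms $\beta_{j,k}\psi_{j,k}$, $j\in S_i$, whose support meets $R$. Each term occurs for boundedly many $R$, so it suffices to prove

$$\mathbb E\Big(1_{\Omega^L}\int_RM_{L,i}^2\Big)\le C\ln\ell\,\|F_R\|_2^2. \tag{5.5}$$

The nonzero terms of $F_R$ belong to at most $C\ell$ blocks. We show that, with high probability, these blocks pass the threshold in a fixed order and never drop back out of that order.

*The passage time of one block.* The process $B(t)=tW_Q(1/t)$ is a Brownian motion in $\mathbb R^L$. Put

$$\theta_Q=\frac{a_Q^2}{(\kappa^2-1)L},\qquad \mu(s)=\frac{\|\beta_Q+B(\theta_Qs)\|_2^2-a_Q^2-L\theta_Qs}{a_Q^2}.$$

With $s=1/(n\theta_Q)$, the condition $\|\hat\beta_Q\|_2\ge t_n$ reads $s\le1+\mu(s)$. By (5.1), a kept block has $s\le4$.

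The process $\mu$ is a martingale, and $\mathbb E(\mu(s)-\mu(s'))^2\le C|s-s'|/L$ on $[0,4]$. Put $\zeta=L^{-3/5}$. By Doob's inequality, outside an event of probability $CL^{-1/5}$,

$$\sup_{s\le4}|\mu(s)|\le L^{-2/5},\qquad \sup_{|s-1|\le L^{-2/5}}|\mu(s)-\mu(1)|\le\zeta. \tag{5.6}$$

Let $s_Q=1+\mu(1)$ and $H_Q=[\theta_Q(s_Q-\zeta),\,\theta_Q(s_Q+\zeta)]$. Suppose that $\Omega^L$ and (5.6) hold and that $j_Q<j_2(n)$. Then $Q$ is kept when $1/n$ lies to the left of $H_Q$, and killed when it lies to the right.

*Separation of the passage times.* The variables $s_Q$ are independent. Each is the sum of $\chi^2_{L-1}/((\kappa^2-1)L)$ and an independent variable, so it has density at most $C\sqrt L$.

If (5.6) holds for two blocks and $H_Q\cap H_{Q'}\ne\emptyset$, then $|s_Q-\theta_{Q'}s_{Q'}/\theta_Q|\le C\zeta$. This has probability at most $CL^{-1/10}$. So, outside an event $\mathcal E$ of probability $C\ell^2L^{-1/10}$, (5.6) holds for all our blocks and their intervals $H_Q$ are disjoint.

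*Conclusion.* Order the blocks according to the positions of the $H_Q$, from right to left. On $\Omega^L\setminus\mathcal E$, the kept set at any time $n\in\mathcal N_L$ is an initial segment of this order, intersected with $\{j<j_2(n)\}$. There are at most $C\ell^2$ such sets. Lemma 2.1, applied for each fixed realization, gives $\int_RM_{L,i}^2\le C\ln\ell\,\|F_R\|_2^2$.

On $\mathcal E$, the Cauchy–Schwarz inequality over the blocks gives the bound $C\ell\|F_R\|_2^2$. Since $\ell^3L^{-1/10}$ is bounded, (5.5) follows. $\square$

**Proof of Theorem 3.3, parts 1 and 2.** On $\Omega_n$, let $Q=Q(n,x)$, and let $S_i$ be the slab containing $j_Q$. By (5.1) and (5.2), the error at $x$ below level $(i-1)\ell$ is at most

$$Ct_n2^{(i-1)\ell/2}\le CD_Q(x),\qquad\text{where } D_Q=a_Q2^{j_Q/2}L^{-1/2}1_{\tilde Q}.$$

Therefore

$$|\hat f_n(x)-P_{(i-1)\ell}f(x)|\le CD_Q(x)+N_Q(x)+M_{L,i-1}(x)+M_{L,i}(x). \tag{5.7}$$

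We have $\|D_Q\|_2^2\le C\pi_Q$. As in the previous proof, almost surely the first two terms tend to zero almost everywhere.

The slabs occurring in (5.7) consist of levels $j\asymp L^{1/q}$. For these levels and for $n\in\mathcal N_L$, we have $\ln\ell\asymp\ln\ln j\asymp\ln\ln\ln n$. Summing Lemma 5.1 over these slabs gives

$$\mathbb E\sum_L\frac{1_{\Omega^L}}{\ln\ell}\sum_i\|M_{L,i}\|_2^2\le C\|f\|_2^2 .$$

Thus almost surely $\max_iM_{L,i}=o(\sqrt{\ln\ell})$ almost everywhere, which proves part 1.

Under the hypothesis of part 2, the same sum is finite without the factor $1/\ln\ell$. Then the right side of (5.7) tends to zero, while $(i-1)\ell\to\infty$. $\square$

### 5.2 Lower bounds

A dyadic interval $I=[x_I,x_I+2^{-i})\subseteq[0,1)$ is said to have *rank* $i$. Fix a large power of two $A$ and put

$$h_I(x)=\psi\big(A2^i(x-x_I)-A/2\big).$$

This function vanishes outside $I$. It equals $2^{-j/2}\psi_{j,k}$, where $2^j=A2^i$ and $k2^{-j}$ is the midpoint of $I$.

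A *pattern* is a finite sum $G=\sum c_Ih_I$. Its *copy* on a dyadic interval $I$ is the pattern $G((x-x_I)/|I|)$, extended by zero. Let $G_i$ be the part of $G$ of rank $i$, and define

$$s_i(G)=2^{-i\rho}\Big(\sum_{|I|=2^{-i}}|c_I|^p\Big)^{1/p},\qquad G^*=\max_{u>0}\Big|\sum_{i:\,s_i(G)\ge u}G_i\Big|.$$

We say that $G$ has *size at most* $m$ if:

- its ranks are at most $m$;
- its nonzero $s_i$ lie in $[2^{-m},2^m]$;
- distinct nonzero values of $s_i$ differ by a factor of at least $1+1/m$.

Every pattern satisfies this for all large integers $m$. The next lemma turns patterns with a large $G^*$ into a function for which the estimator diverges.

**Lemma 5.2** (Transference). *Let $\kappa^p>\gamma_p$, and fix an integer $b\ge p(1+2\rho)$. Let $G^{(\nu)}$ be patterns of size at most $m_\nu$, with $m_\nu$ strictly increasing. Suppose that $\sum_\nu\|G^{(\nu)}\|_1<\infty$ and that $|\{G^{(\nu)*}\ge K_\nu\}|\ge c$, where $K_\nu\to\infty$. Put $J_\nu=4^{(b+1)m_\nu}$. Then there is $f=\sum_\nu f_\nu$ with the following properties.*

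1. *Each $f_\nu$ is a pattern with levels in $[J_\nu,2J_\nu]$, and $\|f_\nu\|_r\le\|G^{(\nu)}\|_r$ for $1\le r\le\infty$.*
2. *For almost every $x$, along an infinite set of indices $\nu$, there are nonrandom integers $n_\nu$ with $\ln n_\nu\asymp J_\nu$ and $\mathbb P(|\hat f_{n_\nu}(x)|\ge K_\nu/2)\to1$.*

*Proof.* Taking the first few $f_\nu$ to be zero, we may assume that $m_\nu$ is large. We drop the index $\nu$ where possible.

*Step 1: construction.* Choose powers of two $L^-,L^+\asymp J^q$ such that $L^-\le L_n\le L^+$ whenever $J\le j_2(n)\le2J$. Put

$$D=2^{-bm}L^-,\qquad V=L^+/D,\qquad i_v=J+v\sqrt J\quad(0\le v<V).$$

Since $q>1/2$, $D$ is an integer. Moreover $V\le\sqrt J/2$.

A *cell* of stage $v$ is a dyadic interval of length $L^+2^{-i_v}$. Its *head* is its initial subinterval of length $D2^{-i_v}$. Every head is a union of cells of the next stage.

For $v=0,\dots,V-1$ in turn, take all cells of stage $v$ that avoid the heads already filled. Fill the head of each with $D$ adjacent copies of $G$ of length $2^{-i_v}$. Let $f_\nu$ be the sum of all these copies. Their supports are disjoint, which gives property 1.

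The filled heads cover a fraction $1-(1-1/V)^V\ge1/2$ of each cell of stage 0. Let $E_\nu$ be the union of the copies of the set $\{G^*\ge K\}$. It has density at least $c/2$ in every cell of stage 0, and the length of these cells tends to zero. By the Lebesgue density theorem, almost every $x$ belongs to infinitely many $E_\nu$. Fix such an $x$ that is also a Lebesgue point of $f$.

*Step 2: choice of $n$.* Suppose that $x\in E_\nu$ lies in a copy of stage $v$ and corresponds to the point $y\in[0,1)$. Choose $u$ among the nonzero $s_i=s_i(G)$ such that $|\sum_{s_i\ge u}G_i(y)|\ge K$. Put

$$\lambda=D^{1/p}(A2^{i_v})^{-\rho},\qquad\kappa'=(\kappa^p-\gamma_p)^{1/p},\qquad t'_n=\kappa'L_n^{1/p}n^{-1/2}.$$

Let $n$ be the first integer with $t_n'\le(1-\frac1{3m})\lambda u$. Since $L_n$ is nondecreasing,

$$\Big(1-\frac1n\Big)\Big(1-\frac1{3m}\Big)\lambda u\le t'_n\le\Big(1-\frac1{3m}\Big)\lambda u. \tag{5.8}$$

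It follows that $\ln n\asymp J$, hence $L_n\asymp J^q$, and then $2^{\rho j_2(n)}\asymp2^{bm/p}u^{-1}2^{\rho i_v}$. By the choice of $b$,

$$i_v+2m-C\le j_2(n)\le i_v+Cm .$$

So the estimator examines all levels of stage $v$, and no level of a later stage or of a later $f_\nu$.

*Step 3: the decisions.* Rank $i$ of $G$ sits at the level $j$ given by $2^j=A2^{i_v+i}$. Identify a block at this level with the dyadic interval of length $L_n2^{-j}$ containing its points $k2^{-j}$.

This length is at most that of a cell, and at least $2^m$ times that of a head. Hence the head containing $x$ lies in a single block $Q$, which meets no other filled head of this stage. We have $a_Q=\lambda s_i$, and $\beta_Q$ is supported on a set $S$ of at most $2^{-m}L_n$ indices.

Let $z$ be the standardized noise in $Q$. By the inequalities of Markov and Chebyshev, with probability at least $1-C2^{-m/2}$,

$$\|z_S\|_p^p\le2^{-m/2}L_n,\qquad\big|\|z_{S^c}\|_p^p-\gamma_pL_n\big|\le2^{-m/2}L_n .$$

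On this event,

$$\frac{n^{p/2}\|\hat\beta_Q\|_p^p}{\sigma_j^pL_n}=\Big|\kappa'\frac{\lambda s_i}{t_n'}+O(2^{-m/(2p)})\Big|^p+\gamma_p+O(2^{-m/2}). \tag{5.9}$$

The block is kept exactly when this quantity is at least $\kappa^p=\kappa'^p+\gamma_p$.

By (5.8) and the definition of size, $\lambda s_i/t'_n\ge1+\frac1{3m}$ if $s_i\ge u$, and $\lambda s_i/t'_n\le1-\frac1{3m}$ otherwise. Thus, with probability at least $1-Cm2^{-m/2}$, the ranks kept in the head are exactly those with $s_i\ge u$.

*Step 4: the value at $x$.* Put

$$Y=\sum_{j<j_2}\sum_k|\hat\beta_{j,k}-\beta_{j,k}||\psi_{j,k}(x)|.$$

Then $\mathbb EY\le C2^{\rho j_2}n^{-1/2}\le C$.

Below level $i_v$, the nonzero coefficients of $f$ lie at levels at most $i_v-\sqrt J/2$. Thresholding moves each $\hat\beta_{j,k}$ by at most $t_n\sigma_j$. On the event of Step 3 we therefore have

$$\Big|\hat f_n(x)-P_{i_v}f(x)-\sum_{s_i\ge u}G_i(y)\Big|\le2Y+Ct_n2^{\rho(i_v-\sqrt J/2)}.$$

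The last term is at most $CJ^{q/p}2^{m-\rho\sqrt J/2}$, which tends to zero. The sequence $P_jf(x)$ is bounded and $K_\nu\to\infty$, so property 2 follows. $\square$

We now build a pattern that diverges under a suitable ordering of its ranks. The total length of the intervals at each rank can be prescribed.

**Lemma 5.3** (The basic pattern). *Let $T$ be a large integer, and let $e_1<\dots<e_{2^T-1}\le4^{-T}$ be positive multiples of $2^{-R}$. There is a pattern $g=\sum_{I\in\mathcal I}h_I$, with a label $\omega(i)\in\{1,\dots,2^T-1\}$ attached to each of its ranks, such that:*

1. *the ranks are at most $CT2^R$, and the intervals of rank $i$ have total length $e_{\omega(i)}$;*
2. *$\|g\|_\infty\le C\sqrt T$ and $\sum_i|g_i|\le CT$;*
3. *$\max_w\sum_{i:\,\omega(i)\ge w}g_i\ge cT$ on a set of measure at least $c$.*

*Proof.* Number the words $v$ of length less than $T$ in the letters $\pm$ by $\omega(v)\in\{1,\dots,2^T-1\}$. Do this so that the words beginning with $v+$ have smaller numbers than $v$, and those beginning with $v-$ have larger numbers.

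Start with $E_\emptyset=[0,1)$ and $R_0=R$. At generation $t$, we have disjoint sets $E_v$, indexed by the words of length $t$, each a union of intervals of rank $R_t$.

Cut each $E_v$ into as many *pieces* of measure $e_{\omega(v)}$ as possible, each a union of such intervals, and discard the remainder. The generation has at most $2^R$ pieces. Give them distinct ranks in $(R_t,R_t+2^R]$. Tile each piece by the intervals of its rank, put these intervals in $\mathcal I$, and give that rank the label $\omega(v)$. Let $d_t$ be the sum of the $h_I$ of this generation, so that $|d_t|\le\|\psi\|_\infty$.

Put $R_{t+1}=R_t+2^R+\lceil C\ln T\rceil$. By Hölder continuity, each of $d_0,\dots,d_t$ oscillates by at most $1/T$ on every interval of rank $R_{t+1}$. Such an interval, contained in a piece of $E_v$, is *stopped* if $|d_0+\dots+d_t|>4\sqrt T$ somewhere on it. Otherwise it is put in $E_{v+}$ if $d_t\ge0$ at its left endpoint, and in $E_{v-}$ if not.

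Set $g=\sum_{t<T}d_t$. Properties 1 and 2 hold by construction.

On the stopped intervals $|g|\ge3\sqrt T$, while $\|g\|_2^2\le T$ by orthogonality. The stopped intervals thus have total length at most $1/9$. The discarded remainders have total length at most $2^{-T}$. Hence the pieces of every generation cover measure at least $1/2$.

It follows that $X=\sum_t(d_t)_+$ satisfies $\int X\ge cT$ and $X\le CT$. Therefore $X\ge cT$ on a set of measure at least $c$.

For $x$ in this set, let $v_0,\dots,v_{t_*}$ be the words whose pieces contain $x$. For $t<t_*$, we have $\omega(v_t)>\omega(v_{t_*})$ exactly when $v_{t+1}=v_t+$. In that case $d_t(x)\ge-1/T$, and in the other case $d_t(x)\le1/T$.

Take $w=\omega(v_{t_*})$ if $d_{t_*}(x)\ge0$, and $w=\omega(v_{t_*})+1$ otherwise. Then $\sum_{\omega(i)\ge w}g_i(x)\ge X(x)-1$, which proves property 3. $\square$

Let $g^T$ denote this pattern for $R=3T$ and $e_w=w8^{-T}$.

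**Proof of Theorem 3.3, parts 3 and 4.** For $(p,\delta)=(2,0)$ we have $s_i(g^T)^2=\omega(i)8^{-T}$. The ranks are thus ordered by their labels, and $(g^T)^*\ge cT$ on a set of measure $c$.

There is an integer $C_1\geq2$ such that $\eta g^T$ has size at most $C_1^T$ for all $\eta\in[1/T,1]$. With $m_\nu=C_1^{T_\nu}$ in Lemma 5.2,

$$\ln\ln\ln n_\nu\asymp\ln\ln J_\nu\asymp T_\nu.$$

Choose $T_\nu\ge16^\nu$, strictly increasing, such that all terms of the sequence $\epsilon$ with index at least $T_\nu$ are at most $4^{-\nu}$.

For part 3, take $G^{(\nu)}=2^{-\nu}T_\nu^{-1/2}g^{T_\nu}$ and $K_\nu=c2^{-\nu}\sqrt{T_\nu}$. The series $\sum f_\nu$ converges uniformly, so $f$ is continuous. BlockShrink diverges for $f$, and

$$K_\nu\ge c\,2^\nu\epsilon_{n_\nu}\sqrt{\ln\ln\ln n_\nu}.$$

Fubini's theorem gives the claim.

For part 4, take $G^{(\nu)}=\nu T_\nu^{-1}g^{T_\nu}$ and $K_\nu=c\nu$. Then $\|f_\nu\|_\infty\le C\nu T_\nu^{-1/2}$, so $f$ is again continuous. The weighted sum of the squared coefficients is at most $C\sum_\nu4^{-\nu}\nu^2<\infty$. $\square$

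**Proof of Theorem 3.2.** The case $(p,\delta)=(2,0)$ of part 1 has just been proved. In the remaining cases we add terms to the pattern so that its ranks become ordered by their labels.

Let $g=T^{-1/2}g^T$, let $\Lambda$ be its set of ranks, and let $M=\max_is_i(g)$. Below, $D=2^d$ is large, and $C_T$ may depend on $T$ but not on $D$.

*Part 2.* Fix $1\le r<p$. Put a copy of $g$ on every interval of rank $d$ except the first. On the first, put a copy of $\sum_{i\in\Lambda}\eta_ih_{[0,2^{-i})}$. The resulting pattern $G$ satisfies

$$s_{d+i}(G)^p=2^{-d\rho p}\big[(D-1)s_i(g)^p+2^{-i\rho p}\eta_i^p\big].$$

Choose $\eta_i\ge0$ so that the bracket equals $DM^p\omega(i)$. Then $\eta_i\le C_TD^{1/p}$, and for large $D$,

$$\|G\|_r\le C+C_TD^{1/p-1/r}\le C+1.$$

The ranks of $G$ are ordered by their labels, so $G^*\ge c\sqrt T$ on a set of measure $c$.

Apply Lemma 5.2 to the patterns $2^{-\nu}G$ obtained with $T=16^\nu$ and $r=r_\nu\uparrow p$. The resulting $f$ belongs to every $\mathbb L^r$ with $r<p$.

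*Part 1, for $p<2$.* Let $U_1,\dots,U_D$ be the intervals of rank $d$, and put $R_v=d+v(1+\max\Lambda)$. Tile each $U_v$ with copies of $g$ of length $2^{-R_v}$. The sum of these copies is bounded by $C$.

Next, go through the ranks $R=R_v+i$, with $1\le v\le D$ and $i\in\Lambda$, in increasing order. At rank $R$, add

$$H_R=\eta_R\sum_{I\in\mathcal I_R}h_I.$$

Here $\mathcal I_R$ consists of the intervals of rank $R$, outside $U_v$, on which the sum $H_{<R}$ of the earlier additions is bounded by 2 in absolute value. If $\mu_R$ is the total length of these intervals, the final pattern $G$ satisfies

$$s_R(G)^p=2^{R_v(1-\rho p)}\big[D^{-1}s_i(g)^p+2^{i(1-\rho p)}\mu_R\eta_R^p\big].$$

Choose $\eta_R\ge0$ so that the bracket equals $D^{-1}M^p\omega(i)$. As long as $\mu_R\ge1/2$, this is possible with $\eta_R\le C_TD^{-1/p}$.

We check by induction that $\mu_R\ge1/2$. If this holds at the earlier ranks, orthogonality gives

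$$\|H_{<R}\|_2^2\le\varepsilon:=|\Lambda|\,C_T^2D^{1-2/p},$$

where $|\Lambda|$ is the number of ranks. Since $p<2$, $\varepsilon\to0$ as $D\to\infty$.

By Hölder continuity, $H_{<R}$ oscillates on an interval of rank $R$ by at most $C\,C_TD^{-1/p}\sum_{l\ge1}2^{-\alpha l}\le1$. So $|H_{<R}|>1$ throughout each interval where the bound 2 fails. Hence $\mu_R\ge1-1/D-\varepsilon\ge1/2$. The selection rule also gives $\|\sum_RH_R\|_\infty\le3$, so $\|G\|_\infty\le C$.

For each $v$ and each label $w$, there is a threshold that selects, among the ranks $R_v+i$, exactly those with $\omega(i)\ge w$. It also selects some other ranks, but on $U_v$ these contribute only through the $H_R$.

Let $H^{v,w}$ be the sum of the selected $H_R$. Each of their terms is supported in a single interval of rank $d$, so orthogonality gives $\int_{U_v}(H^{v,w})^2\le\varepsilon/D$. Thus, outside a set of total measure $2^T\varepsilon$, we have $|H^{v,w}|\le1$ on $U_v$ for all $v$ and $w$.

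For large $D$, it follows that $G^*\ge c\sqrt T-1$ on a set of measure $c$. Lemma 5.2, applied to the patterns $2^{-\nu}G$ with $T=16^\nu$, gives a continuous $f$ for which BlockShrink diverges. $\square$

### 5.3 Proofs of the Propositions

**Proof of Proposition 4.1.** For hard thresholding, put $t_n=\kappa\sqrt{\ln n/n}$. Then (5.1) and (5.2) hold with blocks of length one, almost surely for large $n$. Let $(j,k)$ be a kept index of highest level $j\ge j_0$ whose support contains $x$. Since $\psi_{j,k}$ has mean zero,

$$|\hat f_n(x)-P_{j+1}f(x)|\le Ct_n2^{\rho j}\le C2^{j/2}|\beta_{j,k}|\le C2^j\int_{|y-x|\le C2^{-j}}|f(y)-f(x)|\,dy.$$

This tends to zero at every Lebesgue point. If there is no such index, (5.2) applies with $j=j_0$.

For global thresholding, put $a_j=2^{-j/p}\|\beta_{j,\cdot}\|_p/\sigma_j$. The concentration bound still applies, because $2^j\ge L_n$. It gives (5.1) with $\kappa n^{-1/2}$ in place of $t_n$. The error below level $j_0$ is uniformly at most $Cn^{-1/2}2^{(\rho+1/p)j_0}$, which tends to zero.

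If $i\ge j_0$ is the highest kept level, then $n\ge\kappa^2/(4a_i^2)$, and every killed level has $a_j\le3a_i$. Define $N_i$ and $B_i$ from these two facts as before. Then

$$\mathbb E\|N_i\|_p^p+\|B_i\|_p^p\le C\Big(a_i\sum_{j\le i}2^{\rho j}\Big)^p\le C2^{i(p/2-1)}\|\beta_{i,\cdot}\|_p^p .$$

The right side is summable by (2.1), and we conclude as in Theorem 3.1. $\square$

**Proof of Proposition 4.2.** Apply Lemma 5.3 with $e_w=4^{T(w-2^T-1)}$. Distinct nonzero values of $s_i(g)$ now differ by a factor of at least $2^T$. Take $T=16^\nu$, $G^{(\nu)}=2^{-\nu}T^{-1/2}g$ and $m_\nu\ge T$, and construct $f$ as in Lemma 5.2. This function is continuous.

In Step 2, choose $n$ with $t'_n\asymp2^{-T/2}\lambda u$ instead. This increases $j_2(n)$ by $T+O(1)$, so the conclusions of that step remain valid.

By (5.9), with probability tending to one, the ranks with $s_i<u$ receive weight 0 and the others receive weight $1-O(2^{-T})$. Since $\sum_i|G_i|\le CT$, these weights change the selected sum by $o(1)$.

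The James–Stein weights lie in $[0,1]$ and move each coefficient by at most $t_n$. Step 4 therefore applies unchanged. $\square$

## References

AUTIN, F., FREYERMUTH, J.-M. and VON SACHS, R. (2014). Block-threshold-adapted estimators via a maxiset approach. *Scand. J. Statist.*, 41:240–258.

CAI, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27:898–924.

CHESNEAU, C. (2006). On wavelet block thresholding in nonparametric estimation: a maxiset approach under the $\mathbb L^p$ risk. Preprint hal-00017257v2.

COHEN, A., DAUBECHIES, I. and VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1:54–81.

DONOHO, D. and JOHNSTONE, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26:922–942.

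KAMONT, A. and KARAGULYAN, G. A. (2021). On wavelet polynomials and Weyl multipliers. arXiv:2104.03124.

KARAGULYAN, G. A. and MELKUMYAN, G. A. (2026). Quantitative estimates for the absolute convergence of wavelet-type series. arXiv:2604.25442.

KERKYACHARIAN, G., PICARD, D. and TRIBOULEY, K. (1996). $L^p$ adaptive density estimation. *Bernoulli*, 2:229–247.

KÖRNER, T. W. (1996). Divergence of decreasing rearranged Fourier series. *Ann. of Math.*, 144:167–180.

NIKISHIN, E. M. and UL'YANOV, P. L. (1967). On absolute and unconditional convergence. *Uspekhi Mat. Nauk*, 22(3):240–242.

OLEVSKII, A. M. (1963). Divergent Fourier series. *Izv. Akad. Nauk SSSR Ser. Mat.*, 27:343–366.

TAO, T. (1996). On the almost everywhere convergence of wavelet summation methods. *Appl. Comput. Harmon. Anal.*, 3:384–387.

TAO, T. and VIDAKOVIC, B. (2000). Almost everywhere behavior of general wavelet shrinkage operators. *Appl. Comput. Harmon. Anal.*, 9:72–82.
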